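# The Dimension of Solution Sets in Polynomial Semi-infinite Optimization

Claude

*Autonomous unpublished manuscript*

We study linear semi-infinite programs in which a polynomial of total degree at most $m$ must lie below a function $f$ on a convex body $K\subset\mathbb R^d$ with piecewise smooth boundary. We ask for the largest dimension of a bounded solution set. For continuous $f$ it does not depend on $K$. For $f\in C^1(K)$ we determine it on ellipsoids when $m$ is odd, and on ellipses for every $m$, where it equals $\lfloor (m^2-1)/8\rfloor$. No plane body gives a smaller value, and for odd $m\ge3$ only ellipses give this one. For $C^1$ data the ratio of this dimension to the number of variables tends to $1-(d+1)2^{-d}$ as $m\to\infty$ if $\partial K$ lies in an algebraic hypersurface. If $d\ge2$, it tends to $1-d\,2^{-d}$ for certain $C^\infty$ perturbations of the ball.

## INTRODUCTION

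Throughout, $K\subset\mathbb R^d$ is a compact convex set with nonempty interior and piecewise smooth boundary. By $\Pi_k$ we denote the real polynomials in $d$ variables of total degree at most $k$. We put $n_k=\dim\Pi_k=\binom{k+d}{d}$, with $n_k=0$ for $k<0$. Let $m\ge1$ and $s=\lfloor m/2\rfloor$. For a linear functional $p$ on $\Pi_m$ and $f\in C(K)$ we consider the following program in $n_m$ variables.

PROBLEM I. *Minimize $p(u)$, $u\in\Pi_m$, subject to*
$$u(x)\le f(x),\qquad x\in K.$$

Let $\mathbf P$ be the set of those $p$ for which $p(u)>0$ whenever $u\ne0$ and $u\le0$ on $K$. The solution set $E(p,f)$ is nonempty and bounded exactly when $p\in\mathbf P$. The problem is then one of weighted one-sided $L_1$-approximation [11, Theorem 1.2 and Proposition 2.3]. Define
$$r_0(m,K)=\max_{p\in\mathbf P,\ f\in C(K)}\dim E(p,f),\qquad r_1(m,K)=\max_{p\in\mathbf P,\ f\in C^1(K)}\dim E(p,f).$$
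In the terminology of Strauss [11], these are the least $k$ for which $\Pi_m$ has Property $D^k$ and Property $B^k$, respectively.

On an interval $r_0=\lfloor n_m/2\rfloor$ [11, Proposition 2.9], while $r_1=0$ (see [2, 9]). Thus continuous data can leave half of the variables undetermined, and differentiability of the data restores all of them. We ask *how many it restores in several variables, and whether the shape of $K$ matters.*

The answer is expressed by the number
$$\beta_m=\begin{cases} n_m-(d+1)n_s, & m=2s+1,\\[2pt] n_m-(d+1)n_s+\binom{s+d}{d-1}, & m=2s.\end{cases}$$
For every $K$ we have $r_0=n_m-n_s$ and $r_1\ge\beta_m$. On ellipsoids $r_1=\beta_m$ for all odd $m$. In the plane $r_1\ge\lfloor (m^2-1)/8\rfloor$, with equality on ellipses for every $m$. Equality for a single odd $m\ge3$ characterizes ellipses.

As $m\to\infty$ we have $r_0/n_m\to1-2^{-d}$. If $\partial K$ lies in an algebraic hypersurface, as for balls and polytopes, then $r_1/n_m\to1-(d+1)2^{-d}$. Smoothness of $\partial K$ cannot replace this hypothesis. For $d\ge 2$ there are $C^\infty$ perturbations of the ball with $r_1/n_m\to1-d\,2^{-d}$, and no smooth body has a larger upper limit.

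The general characterizations on which we build are those of [11] and of Sommer and Strauss [10]. As reported in [11], the latter paper verifies Property $B^k$ for some special spaces, including bivariate ones. The related phenomenon of singular inner points of moment cones is exhibited by examples in [5]. We know of no earlier determination of $r_1(m,K)$, exact or asymptotic, for general $m$ and $d\ge2$.

The closest algebraic work is that of Geramita, Migliore and Sabourin [6] on double points in the projective plane. It covers the dimension count of Section 2 when $d=2$ and all contact points are interior. We need this count for every $d$. We must also treat boundary contacts, which change the answer already for the disc.

Section 1 reduces the problem to one about point sets and settles the case of continuous data. Section 2 treats differentiable data in any number of variables, and Section 3 gives the results for the plane.

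## 1. DETERMINING SETS AND CONTINUOUS DATA

For $x\in K$ let $T_x$ be the linear space of directions tangent to $K$ at $x$, that is, parallel to every supporting hyperplane at $x$. At interior points $T_x=\mathbb R^d$. We write $D_\xi$ for the derivative in the direction $\xi$. For $S\subset K$ put
$$W_0(S)=\{u\in\Pi_m: u=0\text{ on }S\},$$
$$W_1(S)=\{u\in W_0(S): D_\xi u(x)=0\text{ for all }x\in S,\ \xi\in T_x\}.$$
An element of $W_0(S)$ which is nonnegative on $K$ belongs to $W_1(S)$.

DEFINITION 1.1. A set $S\subset K$ is *determining* (for $\Pi_m$) if no nonzero element of $W_0(S)$ is nonnegative on $K$.

Theorem 2.7 of [11] says that $r_0\le k$ if and only if the common zeros of any $k+1$ linearly independent elements of $\Pi_m$ form a set which is not determining. Theorem 2.13 of [11] says the same for $r_1$, counting only zeros at which the derivatives along $T_x$ vanish. We use these results in the following form.

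THEOREM 1.2. *For $i=0,1$, the number $r_i(m,K)$ is the maximum of $\dim W_i(S)$ over all determining sets $S$.*

*Remark.* The value $r_1$ is attained with a polynomial $f$, so further smoothness of the data gains nothing. By compactness an extremal set $S$ may be taken finite. For $x\in S$ choose $\tau_x$ in the relative interior of the cone of affine functions that vanish at $x$ and are nonnegative on $K$. Put
$$f(z)=\prod_{x\in S}\bigl(\tau_x(z)+|z-x|^2\bigr),\qquad p(u)=-\sum_{x\in S}u(x).$$
Then $p\in\mathbf P$. Every sufficiently small $u\in W_1(S)$ satisfies $|u|\le f$ and is therefore a solution.

A set of $n_k$ points is *unisolvent for $\Pi_k$* if no nonzero element of $\Pi_k$ vanishes on it.

LEMMA 1.3. *Every determining set $S$ contains a set unisolvent for $\Pi_s$. This set may be required to include any given points of $S$ whose evaluation functionals are independent on $\Pi_s$.*

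*Proof.* If $w\in\Pi_s$ vanishes on $S$, then so does $w^2$, and hence $w=0$. So the evaluations at the points of $S$ span the dual of $\Pi_s$. ∎

Take $s+d$ hyperplanes such that any $d$ of them meet in exactly one point and no $d+1$ have a common point. The $n_s$ intersection points form a *natural lattice of order $s$* (Chung and Yao [3]). The intersections of $d-1$ of the hyperplanes are lines, and their number is
$$g=\binom{s+d}{d-1}=n_{s+1}-n_s.$$
Each line carries $s+1$ lattice points, and each lattice point lies on $d$ lines with independent directions. Hence $dn_s=(s+1)g$, and for both parities of $m$
$$\beta_m=n_m-n_s-(m-s)g. \tag{1.1}$$
A suitable similar copy of the lattice lies in any prescribed nonempty open set.

LEMMA 1.4. *A natural lattice $X\subset\operatorname{int}K$ of order $s$ is determining for $\Pi_{2s+1}$, and hence for $\Pi_m$. Moreover, $\dim W_1(X)\ge\beta_m$.*

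*Proof.* Let $v\in\Pi_{2s+1}$ be nonnegative on $K$ and zero on $X$. Call an intersection of $d-k$ of the hyperplanes a $k$-flat. We show by induction on $k$ that $v$ vanishes on all $k$-flats. The case $k=0$ is the hypothesis.

A $k$-flat contains $s+k$ distinct $(k-1)$-flats, each of which meets $\operatorname{int}K$. Since $v\ge0$ on $K$, the restriction of $v$ to the $k$-flat is divisible by the squares of their equations. As $2(s+k)>2s+1$, the restriction is zero. For $k=d$ this gives $v=0$.

Now choose $m-s$ further points on each of the $g$ lines. A polynomial in $\Pi_m$ which vanishes at these points and on $X$ vanishes on all the lines. Its gradient is therefore zero on $X$, and (1.1) gives the second assertion. ∎

THEOREM 1.5. *For every $K$ we have $r_0(m,K)=n_m-n_s$.*

*Proof.* By Lemma 1.3, $\dim W_0(S)\le n_m-n_s$ for every determining $S$. By Lemma 1.4 there is a determining set with $n_s$ points. ∎

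*Remark.* This theorem is close to known facts on cubature. Lemma 1.3 is the classical lower bound for the number of nodes [12], and measures for which that bound is attained are constructed in [1].

## 2. DIFFERENTIABLE DATA

Let $X\subset K$ be unisolvent for $\Pi_s$, with Lagrange polynomials $\ell_x$, $x\in X$. Put
$$e=\sum_{x\in X}(d-\dim T_x).$$
If $\partial K$ is of class $C^1$, then $e$ is the number of boundary points in $X$. The linear relations among the derivative conditions form the space
$$R=\Bigl\{\xi=(\xi_x)\in\bigoplus_{x\in X}T_x:\ \sum_{x\in X}D_{\xi_x}u(x)=0\ \text{ for all }u\in W_0(X)\Bigr\}.$$
The derivative conditions have rank $dn_s-e-\dim R$ on $W_0(X)$. Therefore
$$\dim W_1(X)=n_m-(d+1)n_s+e+\dim R. \tag{2.1}$$

For odd $m$ a standard argument applies (cf. [6, Lemma 2.19]).

LEMMA 2.1. *If $m=2s+1$, then $R=\{0\}$.*

*Proof.* Take $u=\lambda\ell_x^2$, where $\lambda\in\Pi_1$ and $\lambda(x)=0$. Then $\xi\in R$ gives $D_{\xi_x}\lambda=0$ for all such $\lambda$, so $\xi_x=0$. ∎

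Let $m=2s$. For $\xi\in R$ and $x\ne y$ the choice $u=\ell_x\ell_y$ gives $D_{\xi_x}\ell_y(x)+D_{\xi_y}\ell_x(y)=0$. In particular,
$$\xi\in R,\quad \xi_y=0\quad\Longrightarrow\quad D_{\xi_x}\ell_y(x)=0\ \text{ for all }x\in X. \tag{2.2}$$
For $Y\subset X$ we define
$$R(Y)=\{\xi\in R:\xi_y=0\text{ for all }y\in Y\},$$
$$J(Y)=\operatorname{span}\{\lambda\ell_y: y\in Y,\ \lambda\in\Pi_1,\ \lambda(y)=0\}.$$

LEMMA 2.2. *If $m=2s$, then $\dim R(Y)+\dim J(Y)\le g$ for every $Y\subset X$. In particular $\dim R\le g$.*

*Proof.* The elements of $J(X)$ lie in $\Pi_{s+1}$ and vanish on $X$. Thus $\dim J(X)\le g$, which is the assertion for $Y=X$. It suffices to show that the left side does not decrease when a point $x\notin Y$ is added to $Y$.

Let $L=\{\xi_x:\xi\in R(Y)\}$. Adding $x$ lowers $\dim R(Y)$ by $\dim L$. Consider the map which sends a polynomial to the restriction to $L$ of its differential at $x$. It annihilates $J(Y)$, by (2.2) and because $\ell_y(x)=0$ for $y\in Y$. It maps the polynomials $\lambda\ell_x$ with $\lambda(x)=0$ onto the dual of $L$. Hence adding $x$ raises $\dim J(Y)$ by at least $\dim L$. ∎

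THEOREM 2.3. (a) *For every $K$ we have $r_1(m,K)\ge\beta_m$. The maximum of $\dim W_1(S)$ over the determining sets $S\subset\operatorname{int}K$ is exactly $\beta_m$.*

(b) *If a nonzero polynomial $q$ of degree $k$ vanishes on $\partial K$, then $r_1(m,K)\le\beta_m+d(n_s-n_{s-k})$. Consequently*
$$\lim_{m\to\infty}\frac{r_1(m,K)}{n_m}=1-\frac{d+1}{2^d}.$$

(c) *If $\partial K$ is of class $C^1$, then $r_1(m,K)\le\beta_m+n_s$. Consequently*
$$\limsup_{m\to\infty}\frac{r_1(m,K)}{n_m}\le1-\frac d{2^d}.$$

*Proof.* Let $S$ be determining and let $X\subset S$ be unisolvent for $\Pi_s$. By (2.1) and the two lemmas,
$$\dim W_1(S)\le\dim W_1(X)\le\beta_m+e. \tag{2.3}$$
For interior sets $e=0$, and (a) follows from Lemma 1.4. In case (c) we have $e\le n_s$.

In case (b), suppose that $w\in\Pi_{s-k}$ vanishes on $S\cap\operatorname{int}K$. Then $(qw)^2$ vanishes on $S$, so $w=0$. By Lemma 1.3 we can therefore choose $X$ with at least $n_{s-k}$ interior points. This gives $e\le d(n_s-n_{s-k})$.

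The asymptotic statements follow since $n_s/n_m\to2^{-d}$, while $g$ and $n_s-n_{s-k}$ are $O(m^{d-1})$. ∎

On an ellipsoid and for odd $m$, the term $e$ in (2.3) is always cancelled by the points of $S\setminus X$.

THEOREM 2.4. *If $K$ is an ellipsoid in $\mathbb R^d$, then*
$$r_1(2s+1,K)=\binom{2s+1+d}{d}-(d+1)\binom{s+d}{d}.$$

*Proof.* By affine invariance we may take $K$ to be the unit ball. We use its well-known description by Clifford matrices. Let
$$\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-i)},\qquad M(z)=I+\sum_{i=1}^dz_i\Gamma_i .$$
The $\Gamma_i$ are symmetric matrices of order $2^d$ with trace zero, and $(\sum z_i\Gamma_i)^2=|z|^2I$. Hence $M(z)$ is positive definite for $|z|<1$, and positive semidefinite of rank $2^{d-1}$ for $|z|=1$.

Let $S$ be determining. Choose $X\subset S$ unisolvent for $\Pi_s$ with the least possible number $e$ of boundary points. If $x\in X\cap\partial K$, then $\ell_x$ vanishes on $S\cap\operatorname{int}K$, since otherwise $x$ could be exchanged for an interior point.

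Consider the vector-valued polynomials
$$\Phi=\sum_{x\in X\cap\partial K}\ell_x\,c_x,\qquad c_x\in\ker M(x).$$
They form a space of dimension $e\,2^{d-1}$. For $\Phi\ne0$ the polynomial $v_\Phi=\langle M\Phi,\Phi\rangle\in\Pi_{2s+1}$ is nonzero and nonnegative on $K$. It vanishes on $X$ and on $S\cap\operatorname{int}K$. In particular $v_\Phi\in W_1(X)$.

We choose $\Phi_j$ and $y_j\in S\cap\partial K$ successively for $j=1,\dots,e$. The equations $M(y_i)\Phi(y_i)=0$, $i<j$, impose at most $(j-1)2^{d-1}$ conditions, so they have a solution $\Phi_j\ne0$. Since $S$ is determining, $v_{\Phi_j}(y_j)>0$ for some $y_j\in S$. This point necessarily lies on $\partial K$.

The matrix $\bigl(v_{\Phi_j}(y_i)\bigr)$ is triangular with positive diagonal. Hence the evaluations at $y_1,\dots,y_e$ are independent on $W_1(X)$, and
$$\dim W_1(S)\le\dim W_1(X)-e\le\beta_m.$$
The reverse inequality for $r_1$ is Theorem 2.3(a). ∎

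We next show that the asymptotic bound in Theorem 2.3(c) is attained. A finite set $\Lambda\subset\mathbb N_0^k$ is a *lower set* if it contains, with each multi-index, all componentwise smaller ones. Let $\Pi_\Lambda$ be the span of the corresponding monomials. This space is translation invariant. Let $\nu(\Lambda)$ be the number of elements of $\Lambda$ all of whose entries are even.

LEMMA 2.5. *For a lower set $\Lambda$ there is a set of $\nu(\Lambda)$ points in $\mathbb R^k$ on which no nonzero $v\in\Pi_\Lambda$ with $v\ge0$ on $\mathbb R^k$ vanishes. If $k\ge2$, the points can be chosen with distinct projections to the first $k-1$ coordinates.*

*Proof.* For $k=1$ this follows by counting double zeros. Let $k\ge2$, call the last variable $\theta$, and put $\Lambda_j=\{\alpha:(\alpha,2j)\in\Lambda\}$. On the hyperplane $\theta=j$ place a translate of the set given by induction for $\Lambda_j$. Choose the translates with disjoint projections.

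Let $v\ge0$ vanish at all these points, and suppose that $v=v_j\prod_{0\le i<j}(\theta-i)^2$, as is true for $j=0$. Then $v_j\ge0$ and $v_j(\cdot,j)\in\Pi_{\Lambda_j}$. Hence $v_j(\cdot,j)=0$, and $(\theta-j)^2$ divides $v_j$. The factorization therefore holds for all $j$, so $v=0$. ∎

THEOREM 2.6. *Let $d\ge2$. There are convex bodies $K$ with $C^\infty$ boundary of positive curvature, arbitrarily close to the unit ball in the $C^2$ sense, such that*
$$\lim_{m\to\infty}\frac{r_1(m,K)}{n_m}=1-\frac d{2^d}.$$

*Proof.* Put $t(z)=1-|z|^2$. For each $m$ choose a point of the unit sphere and a function $\chi_m\in C_c^\infty(\mathbb R^d)$ equal to $1$ near it, so that the supports are pairwise disjoint. We shall deform the sphere near the $m$th point until it contains a small determining set for $\Pi_m$.

Fix $m$. After a rotation the point is $(0,\dots,0,1)$. Write $z=(z_1,z',1-\rho)$ with $z'\in\mathbb R^{d-2}$. Since $z_1^2=2\rho-\rho^2-|z'|^2-t$, the $n_m$ polynomials
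$$z_1^a(2\rho)^b(z')^\alpha t^j,\qquad a\in\{0,1\},\quad a+b+|\alpha|+2j\le m, \tag{2.4}$$
span $\Pi_m$ and so form a basis.

Let $\eta=(\eta_1,\eta')\in\mathbb R^{d-1}$ and $\theta\in\mathbb R$. For small $\delta>0$ and $0<\varepsilon\le\delta^3$, let $\Psi(\eta,\theta)$ be the point near $(0,\dots,0,1)$ with
$$z_1=\delta\eta_1,\qquad z'=\delta^2\eta',\qquad t=\varepsilon\theta.$$
As $\delta\to0$ we have $2\rho/\delta^2\to\eta_1^2$. Compose the functions (2.4) with $\Psi$ and divide them by $\delta^{a+2b+2|\alpha|}\varepsilon^j$. They then converge pointwise, uniformly in $\varepsilon$, to the distinct monomials $\eta_1^{a+2b}(\eta')^\alpha\theta^j$. The exponents of these monomials form the lower set
$$\Lambda=\{(i,\alpha,j):\lceil i/2\rceil+|\alpha|+2j\le m\}.$$
Its even elements correspond to the solutions of $b+2|\alpha|+4j\le m$. Hence $\nu(\Lambda)/n_m\to2^{-d}$.

Let $S_0$ be the set of Lemma 2.5. Every nonzero $v\in\Pi_\Lambda$ vanishing on $S_0$ is negative on some open set. It is therefore negative at a point whose $\eta$-component does not occur in $S_0$. By compactness of the unit sphere of $\{v\in\Pi_\Lambda: v|_{S_0}=0\}$, one finite set $Y$ of such points serves for all $v$.

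For all small $\delta$ and all $\varepsilon\le\delta^3$, no nonzero element of $\Pi_m$ is zero on $\Psi(S_0)$ and nonnegative on $\Psi(Y)$. Otherwise we could normalize its coefficients in the rescaled basis and let $\delta\to0$, contradicting the choice of $Y$. Fix such a $\delta$, so small that also $\chi_m=1$ on $\Psi(S_0\cup Y)$.

Choose $\varphi\in C^\infty(\mathbb R^{d-1})$ with $\varphi(\eta)=\theta$ on $S_0$ and $\varphi(\eta)\le\theta$ on $Y$. Put
$$\psi_m(z)=\varepsilon\chi_m(z)\,\varphi(z_1/\delta,z'/\delta^2).$$
Given $c>0$, take $\varepsilon$ so small that the $C^{m+2}$ norm of $\psi_m$ is at most $c\,2^{-m}$. Having done this for every $m$, define
$$K=\Bigl\{z:\ t(z)\ge\sum_m\psi_m(z)\Bigr\}.$$
For small $c$ the function $t-\sum\psi_m$ is of class $C^\infty$ with negative definite Hessian, and $K$ has the required geometric properties.

By construction $\Psi(S_0)\subset\partial K$ and $\Psi(Y)\subset K$. Thus $\Psi(S_0)$ is determining for $\Pi_m$. Each of its points imposes at most $d$ conditions, so $r_1(m,K)\ge n_m-d\,\nu(\Lambda)$. Together with Theorem 2.3(c) this gives the limit. ∎

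## 3. THE CASE $d=2$

In the plane $g=s+2$, $\beta_{2s+1}=s(s+1)/2$ and $\beta_{2s}=s(s-1)/2$. The next theorem shows that $r_1>\beta_m$ for every even $m\ge6$, whatever $K$ may be. By an ellipse we mean the curve or the region it bounds, according to the context.

THEOREM 3.1. *Let $d=2$. For every $K$ and every $m\ge1$,*
$$r_1(m,K)\ge\Bigl\lfloor\frac{m^2-1}{8}\Bigr\rfloor .$$
*If $K$ is an ellipse, equality holds for all $m$. If equality holds for one odd $m\ge3$, then $K$ is an ellipse.*

The hardest part is the upper bound for even $m$, for which we need three lemmas. The first is a standard fact on binary forms. The second uses the familiar technique of differences of Hilbert functions (cf. [4]). We include both proofs.

LEMMA 3.2. *Let $H\ne\{0\}$ be a space of binary forms of degree $i$, and let $H^+=z_1H+z_2H$. Then $\operatorname{codim}H^+\le\operatorname{codim}H$, the codimensions being taken in degrees $i+1$ and $i$. The inequality is strict if $\operatorname{codim}H>0$ and the elements of $H$ have no common factor.*

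*Proof.* Comparison of leading monomials gives $\dim H^+\ge\dim H+1$, which is the first assertion. We show that equality forces $H$ to consist of all multiples of degree $i$ of a single form. This implies the second assertion.

The claim is clear if $\dim H=1$. Otherwise let $H^-=\{w:z_1w,z_2w\in H\}$. Since $\dim H^+=2\dim H-\dim H^-$, equality gives $\dim H^-=\dim H-1$. The first assertion then yields $H=(H^-)^+$, and induction applies to $H^-$. ∎

LEMMA 3.3. *Let $B\subset\mathbb R^2$ be finite and $V=\{w\in\Pi_j:w|_B=0\}$. Suppose that $V\ne\{0\}$ and that its elements have no nonconstant common factor. Suppose also that at each point of $B$ there is a nonzero direction in which all elements of $V$ have derivative zero. Then $B=\emptyset$.*

*Proof.* Homogenize to degree $j$. Since $V$ contains a polynomial of exact degree $j$, the resulting forms still have no common factor. They have finitely many common zeros in the complex projective plane. Choose a real line missing these zeros, and hence missing $B$.

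Let $c_i$ be the codimension of the space of ternary forms of degree $i$ vanishing on $B$. Let $h_i$ be the codimension of its restriction to the line, among binary forms of degree $i$. As the line misses $B$, we have $c_i=c_{i-1}+h_i$, with $c_{-1}=0$.

Put $h=h_j$, so that $h\le j+1$. By Lemma 3.2, $h_i\le i$ implies $h_{i+1}\le h_i$. Thus $h_i\ge\min(i+1,h)$ for $i\le j$, and
$$|B|\ge c_j\ge h(h+1)/2.$$

Now consider the ideal generated by $V$. Its codimension in degree $i$ exceeds that in degree $i-1$ by at most the codimension of its restriction to the line in degree $i$. The latter equals $h$ for $i=j$, and by Lemma 3.2 it then decreases strictly until it is zero. So the ideal has codimension at most $c_j+h(h-1)/2$ in every degree $i\ge j$.

Every element of the ideal vanishes at each point of $B$, together with its derivative in the given direction. For large $i$ these $2|B|$ conditions are independent. Hence $2|B|\le|B|+h(h-1)/2$. The two estimates force $h=0$ and $B=\emptyset$. ∎

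For the third lemma let $K$ be the unit disc, $t=1-|z|^2$, and $m=2s\ge2$. Let $X\subset K$ be unisolvent for $\Pi_s$, and assume that
$$\text{no nonzero element of }\Pi_{s-1}\text{ vanishes on }X\cap\operatorname{int}K. \tag{3.1}$$
The *support* of a subspace $R'\subset R$ is the set of $x\in X$ such that $\xi_x\ne0$ for some $\xi\in R'$. For $A\subset X$ put
$$V(A)=\{w\in\Pi_s:w|_A=0\}=\operatorname{span}\{\ell_y:y\in X\setminus A\}.$$
Part (a) below says that a proper support is cut out by a maximal curve in the sense of bivariate interpolation theory (see [7]).

LEMMA 3.4. *Let $R'\subset R$ have support $A\ne X$.*

(a) *There is a polynomial $F$ of some degree $k\le s$ with $V(A)=F\,\Pi_{s-k}$. Its zeros in $X$ are the points of $A$, and $D_{\xi_x}F(x)=0$ for $\xi\in R'$, $x\in X$. Moreover, $\dim R'\le k$.*

(b) *At most $s-k+1$ points of $X\setminus A$ lie on $\partial K$.*

(c) *We have $\dim R'+|A\cap\partial K|\le3k/2$. If equality holds and $k>0$, then some irreducible conic contains $2s+1$ points of $X$ and is tangent to $\partial K$ at two of them.*

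*Proof.* (a) By (2.2), $D_{\xi_x}w(x)=0$ for all $w\in V(A)$, $\xi\in R'$ and $x\in X$. Let $F$ be the greatest common divisor of $V(A)$, let $k=\deg F$, and put $B=\{x\in A:F(x)\ne0\}$. Then
$$V(A)=F\cdot\{w\in\Pi_{s-k}:w|_B=0\}.$$
The space in braces satisfies the hypotheses of Lemma 3.3. So $B=\emptyset$ and $V(A)=F\,\Pi_{s-k}$. In particular $F\in V(A)$. For $y\in X\setminus A$ we have $F(y)\ne0$, because $F$ divides $\ell_y$.

Finally, $J(X\setminus A)+V(A)=F\,\Pi_{s-k+1}$, so $\dim J(X\setminus A)\ge s-k+2$. Since $R'\subset R(X\setminus A)$, Lemma 2.2 gives $\dim R'\le k$.

(b) The polynomials $\ell_y$ with $y\in(X\setminus A)\cap\partial K$ lie in $F\,\Pi_{s-k}$. By (3.1) they are independent modulo $\Pi_{s-1}$. They are therefore independent modulo $F\,\Pi_{s-k-1}$, which has codimension $s-k+1$ in $F\,\Pi_{s-k}$.

(c) We use induction on $\dim R'$. If $A\cap\partial K=\emptyset$, the left side is at most $k$ by (a), and equality in (c) requires $k=0$.

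Otherwise choose $x\in A\cap\partial K$. As $\dim T_x=1$, the space $R''=\{\xi\in R':\xi_x=0\}$ has codimension one in $R'$. Let $A''$, $F''$, $k''$ belong to $R''$. Since $F\in V(A'')$, we have $F=QF''$ with $Q$ of degree $\mu=k-k''$. On $A\setminus A''$, which contains $x$, we have $F''\ne0$ and $Q=0$. In particular $\mu\ge1$. By (a), the restriction of $Q$ to the circle has a multiple zero at each boundary point of $A\setminus A''$.

This restriction is not identically zero. Otherwise $t$ would divide $F$, and for $y\in X\setminus A$ we would have $\ell_y=tw$ with $w\in\Pi_{s-2}$. The product of $w$ and a nonzero affine function vanishing at $y$ would then contradict (3.1). Hence $A\setminus A''$ contains at most $\mu$ boundary points.

If $\mu=1$, then $Q=0$ is the tangent line at $x$, so $A\setminus A''=\{x\}$. This is impossible, because in this case
$$|A\setminus A''|=\dim V(A'')-\dim V(A)=n_{s-k+1}-n_{s-k}\ge2.$$
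Thus $\mu\ge2$. In passing from $R''$ to $R'$, the left side in (c) grows by at most $1+\mu\le3\mu/2$. This proves the inequality.

Equality requires $\mu=2$, two boundary points in $A\setminus A''$, and equality for $R''$. If $k''>0$, the induction hypothesis supplies the conic. If $k''=0$, then the conic $Q=0$ contains $|A|=n_s-n_{s-2}=2s+1$ points of $X$. Here $s\ge2$, and $Q$ has two double zeros on the circle.

It remains to see that this $Q$ is irreducible. A line contains at most $s+1$ points of $X$, and a pair of nonreal conjugate lines contains at most one. So a reducible $Q$ would consist of two distinct real lines, each containing at least $s\ge2$ points of $K$. These would be two distinct secants, and their product cannot have two double zeros on the circle. ∎

*Proof of Theorem 3.1.* For odd $m$ we have $\beta_m=(m^2-1)/8$. The lower bound and the equality for ellipses then follow from Theorems 2.3(a) and 2.4. For $m=2s$ the asserted value is $\lfloor(s^2-1)/2\rfloor$. Three statements remain to be proved.

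(1) *The upper bound for ellipses when $m=2s$.* Let $K$ be the unit disc and let $S$ be determining. If $w\in\Pi_{s-1}$ vanishes on $S\cap\operatorname{int}K$, then $tw^2$ vanishes on $S$, so $w=0$. By Lemma 1.3 there is a unisolvent $X\subset S$ satisfying (3.1). Formula (2.1) reads
$$\dim W_1(X)=\tfrac12(s+1)(s-4)+e+\dim R.$$
It therefore suffices to prove
$$e+\dim R\le\tfrac32(s+1). \tag{3.2}$$

If $e=0$, this follows from $\dim R\le s+2$. Otherwise take any $x\in X\cap\partial K$. Apply Lemma 3.4 to $R'=R(\{x\})$, which has codimension at most one in $R$. Parts (b) and (c) give
$$e+\dim R\le1+\tfrac32k+(s-k+1)=s+2+\tfrac12k\le\tfrac12(3s+4).$$

Suppose that (3.2) fails. As its left side is an integer, we must have $k=s$ and equality in (c), for every choice of $x$. Then $V(A)$ is one-dimensional, so $A=X\setminus\{x\}$ and $F$ is a constant multiple of $\ell_x$. By (a), for each $x\in X\cap\partial K$ the tangential derivative of $\ell_x$ vanishes at all the other boundary points of $X$.

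Let $y,y'$ be the points of tangency of the conic in (c). The polynomial $\ell_y$ vanishes at $2s$ points of this conic, and the zero at $y'$ is multiple along the conic. By Bézout's theorem $\ell_y$ vanishes on the whole conic. This contradicts $\ell_y(y)=1$ and proves (3.2).

In the other two steps we use the following observation.

($*$) *Let an ellipse $Q=0$ lie in $K$ and meet $\operatorname{int}K$. If $v\in\Pi_m$ is nonnegative on $K$ and has $m+1$ zeros on the ellipse, then $Q^2$ divides $v$.*

Indeed, on the ellipse $v$ is a nonnegative trigonometric polynomial of degree at most $m$ with $m+1$ zeros, so it vanishes there. It does not change sign across an arc in $\operatorname{int}K$, so the factor $Q$ is repeated.

(2) *The lower bound for every $K$ when $m=2s$.* Put $j=\lceil s/2\rceil$. We first construct $j$ ellipses in $K$, each touching $\partial K$ at two points and any two crossing at four interior points, all these points being distinct.

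The points at which some disc contained in $K$ touches $\partial K$ are dense in $\partial K$. To see this, take a nearest boundary point to an interior point close to $\partial K$. We can therefore choose $j$ chords through $\operatorname{int}K$ with such endpoints, crossing pairwise at distinct interior points.

For a chord $\lambda=0$ with endpoints $a,b$, let $\tau_a,\tau_b$ be affine functions which are nonnegative on $K$ and define the tangents at $a,b$. For large $\kappa$ the curve
$$\tau_a\tau_b=\kappa\lambda^2$$
is an ellipse tangent to $\partial K$ at $a$ and $b$, and it shrinks to the chord as $\kappa\to\infty$. Near $a$ it satisfies $\tau_a\ge c\kappa\lambda^2$ with $c>0$ independent of $\kappa$, so it lies in the touching disc. The same holds near $b$. Thus it lies in $K$ for large $\kappa$. Away from $a,b$ its two branches converge to the chord in $C^1$, which gives the required crossings.

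Let $F$ be the product of the equations of these $j$ ellipses. Each ellipse carries $4j-2$ crossing and touching points. At these points every multiple of $F$ satisfies the conditions defining $W_1$. Add further points on each ellipse until it carries $2s+1$ points. This takes one point per ellipse if $s$ is odd, and three if $s$ is even. By ($*$), a nonnegative $v\in\Pi_{2s}$ vanishing on the resulting set $S$ is divisible by $F^2$.

If $s$ is odd, then $\deg F=s+1$, so $S$ is determining. The space $W_1(S)$ contains all $Fw$ with $w\in\Pi_{s-1}$ vanishing at the $j$ added points. Hence
$$\dim W_1(S)\ge n_{s-1}-\tfrac12(s+1)=\tfrac12(s^2-1).$$

If $s$ is even, then $\deg F=s$. The set $S$ becomes determining when we add one boundary point at which $F\ne0$, and this point imposes at most two conditions. Taking $w\in\Pi_s$, we obtain
$$\dim W_1(S)\ge n_s-\tfrac32s-2=\tfrac12(s^2-2).$$

(3) *Strict inequality when $m=2s+1\ge3$ and $K$ is not an ellipse.* By John's theorem [8], the ellipse of largest area in $K$ touches $\partial K$ in at least three points. Its boundary curve $Q=0$ meets $\operatorname{int}K$, since $K$ is not an ellipse.

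Let $S$ consist of $2s+2$ points of this curve, including three touching points, together with a natural lattice of order $s-2$ inside the curve. The lattice is omitted if $s=1$. By ($*$), a nonnegative $v\in W_0(S)$ has the form $Q^2w$ with $w\in\Pi_{2s-3}$ and $w\ge0$ on $K$. Then $w=0$, trivially for $s=1$ and by Lemma 1.4 otherwise. So $S$ is determining.

Vanishing on the whole curve imposes $4s+3$ conditions on $\Pi_m$, and it implies all conditions at the three touching points. Each of the other $2s-1$ points on the curve needs at most one more condition. The lattice needs at most $3n_{s-2}$. The total is at most
$$6s+2+3n_{s-2}=3n_s-1.$$
Hence $r_1(m,K)\ge\beta_m+1$. ∎

EXAMPLE. For the disc, Theorems 1.5 and 3.1 give the following values.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $n_m$ | 3 | 6 | 10 | 15 | 21 | 28 | 36 | 45 |
| $r_0$ | 2 | 3 | 7 | 9 | 15 | 18 | 26 | 30 |
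| $r_1$ | 0 | 0 | 1 | 1 | 3 | 4 | 6 | 7 |

*Remark 3.5.* We have not determined $r_1$ exactly for ellipsoids with $d\ge3$ and $m$ even. The choice of $X$ in step (1) works for every $d$, and with (2.3) it gives
$$\beta_{2s}\le r_1(2s,K)\le\beta_{2s}+\binom{s+d-1}{d-1}.$$
For polytopes with $d\ge2$, Theorem 2.3 determines $r_1$ up to $O(m^{d-1})$, and the exact value also remains open.
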